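# Beyond Curvature: Optimal Expected Convergence Rates for Smooth Convex Objective Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** On a convex objective function of curvature $h$, Stochastic Gradient Descent (SGD) reaches expected objective error $O(t^{-1/(2-h)})$ and expected squared distance $O(t^{-h/(2-h)})$ to the minimizers (van Dijk et al., 2019). We improve both exponents for every $h<1$ and every objective with smoothness of order greater than $2/h$, in any dimension. Our method follows SGD with a Newton-type correction computed from stochastic gradients. Smoothness of order $2/h+1$ already gives objective error $O(1/t)$, even when the Hessian at the minimum is singular. Lower bounds for a single fixed objective show that our exponents are optimal for every curvature and every order of smoothness.

## 1. Introduction

We consider the stochastic optimization problem
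$$\min_{w\in\mathbb R^d}\{F(w)=\mathbb E[f(w;\xi)]\}.$$
The standard method for it is SGD (Robbins & Monro, 1951), which draws independent samples $\xi_i$ and iterates
$$w_{i+1}=w_i-\eta_i\nabla f(w_i;\xi_i).$$
Its objective error is $O(1/t)$ in the strongly convex case and $O(1/\sqrt t)$ in the general convex case. Van Dijk et al. (2019, Theorem 3) connect these cases through a parameter $h\in(0,1]$, the curvature. Their exponents agree with the minimax exponents under growth conditions (Ramdas & Singh, 2013).

Minimax bounds allow the hard objective to change with $t$. We ask how fast the error can decrease on every *fixed* objective, with constants that may depend on the objective.

We keep the assumptions of van Dijk et al. Stochastic gradients are unbiased, and $\|\cdot\|$ is the Euclidean norm.

**Assumption 1 (smooth and convex).** Every $f(\cdot;\xi)$ is convex and has an $L$-Lipschitz gradient.

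**Assumption 2 (finite $N$).** The set $\mathcal W^*$ of minimizers of $F$ is nonempty, and $N=\sup_{w_*\in\mathcal W^*}\mathbb E\|\nabla f(w_*;\xi)\|^2<\infty$.

**Contributions and Outline.** Let $\beta\ge2$ be the order of smoothness of $F$ (Definition 2), and put $m=2\lfloor1/h\rfloor$. Define two exponents:

| Smoothness | Squared distance: $\gamma_Y$ | Objective error: $\gamma_E$ |
|---|---|---|
| $\beta\le 2/h$ | $h/(2-h)$ | $1/(2-h)$ |
| $\beta>2/h$ | $(\beta-m+1)/(\beta-1)$ | $\min\{1,\ m\gamma_Y/2\}$ |

1- Theorem 1 (Sec. 4) attains the expected rates $O(t^{-\gamma_Y})$ and $O(t^{-\gamma_E})$ with $t$ stochastic gradients. The first row is the result of van Dijk et al., recalled in Sec. 2. The second row is, to our knowledge, new. Both of its exponents are strictly larger whenever $h<1$. The proof rests on a local description of $F$ given in Sec. 3.

2- Theorem 2 shows that no stochastic gradient method improves any entry of the table, even on a fixed objective. In particular, the earlier exponents cannot be improved without an additional hypothesis, and $2/h$ is the exact smoothness threshold.

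3- Theorem 3 treats subanalytic objectives, which need not have higher derivatives. A linear combination of SGD runs attains $t^{-1+o(1)}$ in both measures without knowing $h$.

## 2. Convex Optimization

Assumptions 1 and 2 hold throughout. We measure error by the convex functions
$$a(w)=F(w)-\min F,\qquad b(w)=\inf_{w_*\in\mathcal W^*}\|w-w_*\|^2 .$$
Assumption 1 gives $a\le Lb/2$. The letter $C$ denotes constants that may depend on the problem and on fixed parameters, but not on $t$.

**Definition 1 (curvature).** $F$ has curvature $h\in(0,1]$ if $b\le\Gamma(a^h+a)$ for some $\Gamma>0$.

This is equivalent to curvature $h$ over $\mathbb R^d$ in van Dijk et al. (2019, Definition 3). We use their main theorem in the following form.

**Lemma 1 (van Dijk et al.).** *Let $F$ have curvature $h$. Take $\eta_i=(4\Gamma/(i+\Delta))^{1/(2-h)}$, with $\Delta\ge2$ such that $\eta_0\le\min\{1,1/(2L)\}$. Then*
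$$\mathbb E\,b(w_i)\le\max\Big\{2N+1,\frac{b(w_0)}{\Delta\eta_0^2}\Big\}(i+\Delta)\eta_i^2 .$$
*The average $\bar w=\frac1n\sum_{i=n+1}^{2n}w_i$ satisfies $\mathbb E\,b(\bar w)=O(n^{-h/(2-h)})$ and $\mathbb E\,a(\bar w)=O(n^{-1/(2-h)})$.*

The noise may have only two moments, so we combine independent estimates by a multivariate median. Given $(d+1)q$ points in $\mathbb R^d$, intersect the convex hulls of all subfamilies that omit $q-1$ points. We call the point of least norm in this intersection their *center*.

**Lemma 2.** *The center exists. If $z$ is the center of $(d+1)q$ independent copies of $X$ and $\varphi\ge0$ is convex, then*
$$\Pr(\varphi(z)>u)\le C\,(\mathbb E\varphi(X)/u)^q\qquad(u>0),$$
*where $C$ depends only on $d$ and $q$. Hence $\mathbb E[\varphi(z)^s]\le C_s(\mathbb E\varphi(X))^s$ for $0<s<q$.*

Both lemmas are proved in supplemental material A.

## 3. Smooth Convex Flavors

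**Definition 2 (smoothness of order $\beta$).** Let $k=\lceil\beta\rceil-1$. We write $F\in C^\beta$ if every minimizer has a neighborhood on which $D^kF$ exists and is Hölder continuous with exponent $\beta-k$.

Assumption 1 already gives $F\in C^2$ in this sense. Higher smoothness is required only of $F$, not of the sampled functions.

Curvature records only the flattest direction. For $\beta>2/h$, the space splits into blocks on which $F$ grows with exact orders $2,4,\dots,m$, as in $w_1^2+w_2^4+w_3^6$. We translate so that $0\in\mathcal W^*$ and $F(0)=0$.

**Lemma 3.** *Let $F\in C^\beta$ have curvature $h$, with $\beta>2/h$. Then $\mathcal W^*$ is a subspace and $F$ is invariant under translations along it. There are a polynomial $Q$, a number $c_0=c_0(h,\beta)\in(0,1/m!]$ and an orthogonal decomposition*
$$\mathbb R^d=U_2\oplus U_4\oplus\dots\oplus U_m\oplus\mathcal W^*$$
*with the following properties. Some blocks may be trivial. Let $P_j$ and $P_*$ be the orthogonal projectors onto $U_j$ and $\mathcal W^*$, and put*
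$$V_j=U_j\oplus\dots\oplus U_m\oplus\mathcal W^*,\qquad \Lambda_\epsilon=\sum_j\epsilon^{1/j}P_j+\epsilon^{1/m}P_*,\qquad \phi(x)=\max_j\|P_jx\|^j .$$

*(a) Let $F_\epsilon=\epsilon^{-1}F\circ\Lambda_\epsilon$. As $\epsilon\to0$, the difference $F_\epsilon-Q$ and its derivatives up to order $m$ are $O(\epsilon^{c_0})$, uniformly on bounded sets.*

*(b) We have $D^jQ(0)[u,\dots,u]>0$ for nonzero $u\in U_j$. For $x\in V_j$ and $u_1,\dots,u_{j-1}\in U_j$,*
$$D^{j-1}Q(x)[u_1,\dots,u_{j-1}]=D^jQ(0)[u_1,\dots,u_{j-1},P_jx].\tag{1}$$

*(c) We have $\phi/C\le F\le C\phi$ wherever $F$ or $\phi$ is sufficiently small.*

The decomposition is a finite-smoothness version of the normal form of Schulz (1991). We prove it in supplemental material B.

Identity (1) is the source of the improvement. Along $U_j$, the gradient has a zero of multiplicity $j-1$, which is hard to locate under noise. The derivative of order $j-1$ has a simple zero at the same place.

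## 4. Expected Convergence Rate

For $\beta\le2/h$ our method returns the average in Lemma 1 with $n=\lfloor t/2\rfloor$. For $\beta>2/h$, fix an integer $q\ge m+1$ and set
$$r=t^{-1/(2\beta-2)},\qquad \mathcal N=\{\alpha/(k-1):\alpha\in\mathbb N_0^d,\ \alpha_1+\dots+\alpha_d\le k-1\}.$$
Interpolation on $\mathcal N$ by polynomials of degree at most $k-1$ is uniquely solvable. Below, $A^+$ is the pseudoinverse of $A$, and tensors carry the Euclidean norm.

**Algorithm 1 (corrected SGD, budget $t$).**

1. Divide half of the budget evenly among $(d+1)q$ independent SGD runs as in Lemma 1. Let $z$ be the center of their averages.
2. Divide the other half evenly among the nodes $z+r\mathcal N$. At each node, take the center of $(d+1)q$ equal-sized batch means of stochastic gradients.
3. Interpolate these values by a polynomial map $G$ of degree at most $k-1$. Write $\hat D^j(x)$ for the $j$-tensor $D^{j-1}G(x)$.
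4. Starting from $x=z$, apply Algorithm 2 a total of $\lceil\log t\rceil$ times.
5. Return $\hat w_t=x$ if $\|x-z\|\le r$, and $\hat w_t=z$ otherwise.

**Algorithm 2 (one sweep).** Set $\Pi=I$. For $j=2,4,\dots,m$:

1. Form the $(j-1)$-tensor $g=\hat D^{j-1}(x)[\Pi\,\cdot,\dots,\Pi\,\cdot]$ and the linear map $T:v\mapsto\hat D^j(x)[\Pi\,\cdot,\dots,\Pi\,\cdot,\Pi v]$.
2. Obtain $\bar T$ from $T$ by setting all singular values below $1/\log t$ to zero.
3. Update $x\leftarrow x-\bar T^+g$ and $\Pi\leftarrow\Pi-\bar T^+\bar T$.

The row space of $T$ lies in the range of $\Pi$, so $\Pi$ remains an orthogonal projector. Stage $2$ is a Newton step in the directions where the Hessian is visibly nonzero. Stage $4$ applies Newton's method to the third derivative in the remaining directions, and so on. The algorithm is not told the blocks or their dimensions.

The next two lemmas assume the hypotheses of Lemma 3 and hold for all sufficiently large $t$.

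**Lemma 4.** *Conditionally on any $z$ with $\phi(z)\le r^m$, there is a random $\rho\ge1$ with $\mathbb E[\rho^q\mid z]\le C$ such that*
$$\|\hat D^j(x)-D^jF(x)\|\le\rho\,r^{\beta-j}\qquad(\|x-z\|\le r,\ 1\le j\le m).\tag{2}$$

**Lemma 5.** *Fix $0<c\le c_0$. Suppose that (2) holds with some $\rho\ge0$, that $\|x-z\|\le r/2$, and that $\epsilon>0$ satisfies*
$$\phi(x)\le\epsilon\le r^{m+c},\qquad(\rho r^{\beta-j+1})^j\le\epsilon^{1+c}\quad(j=2,4,\dots,m).\tag{3}$$
*Then one sweep moves $x$ by at most $C\epsilon^{1/m}$ and ends at a point $x^+$ with $\phi(x^+)\le C\epsilon^{1+c}$. The constant and the threshold on $t$ do not depend on $x,z,\rho,\epsilon$.*

These lemmas lead to our main result. All three proofs are in supplemental material C.

**Theorem 1.** *Let $h\in(0,1]$ and $\beta\ge2$, and take $q$ sufficiently large in terms of $h$ and $\beta$. For every $F\in C^\beta$ of curvature $h$, in any dimension,*
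$$\mathbb E\,b(\hat w_t)=O(t^{-\gamma_Y}),\qquad\mathbb E\,a(\hat w_t)=O(t^{-\gamma_E}).$$
*In particular, $\mathbb E\,a(\hat w_t)=O(1/t)$ whenever $\beta\ge2/h+1$.*

Consider $h=1/2$, the main example of van Dijk et al. Their rates are $O(t^{-1/3})$ for squared distance and $O(t^{-2/3})$ for objective error. If the fourth derivative is Lipschitz, Theorem 1 gives $O(t^{-1/2})$ and $O(t^{-1})$. For every $h$, the distance exponent tends to $1$ as $\beta\to\infty$.

By a *stochastic gradient method* we mean any rule, possibly randomized and dependent on $t$, that observes $t$ stochastic gradients and returns a point $\hat w_t$. Query points may be chosen adaptively, and each query uses a fresh sample.

**Theorem 2.** *Let $h\in(0,1]$ and $\beta\ge2$. For every stochastic gradient method, each of the inequalities*
$$\limsup_{t\to\infty}t^{\gamma_Y}\,\mathbb E\,b(\hat w_t)>0,\qquad\limsup_{t\to\infty}t^{\gamma_E}\,\mathbb E\,a(\hat w_t)>0$$
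*holds on some fixed one-dimensional problem with $F\in C^\beta$ of curvature $h$.*

The proof is in supplemental material D.

Objectives such as $|w|^3$ near zero sit exactly at the threshold $\beta=2/h$. A different kind of regularity covers them. Call $F$ *subanalytic* if its graph is a subanalytic set. This includes all real-analytic and all semialgebraic objectives.

**Theorem 3.** *There is one stochastic gradient method, which needs to know only $L$, such that $\mathbb E\,b(\hat w_t)$ and $\mathbb E\,a(\hat w_t)$ are at most $t^{-1+o(1)}$ for every subanalytic $F$. Its output is a predetermined linear combination of final iterates of $\ell_2$-regularized SGD runs.*

The proof is in supplemental material E.

## 5. Conclusion

Curvature alone determines the optimal exponents up to smoothness of order $2/h$. Beyond this threshold both exponents improve, and one further derivative restores the strongly convex rate for the objective error.

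The improved bounds hold for each objective, but cannot be uniform over a curvature class. For example, objectives equal to $w^4\pm t^{-1/2}w$ near zero cannot be told apart reliably from $t$ gradients with unit Gaussian noise. Our bounds also count only stochastic gradients. We have not optimized arithmetic cost or dependence on dimension.

# Supplementary Material

## A. SGD and Centers

**Proof of Lemma 1.** Put $y_i=\mathbb E\,b(w_i)$ and $e_i=\mathbb E\,a(w_i)$. For $\eta_i\le1/(2L)$, Lemma 1 of van Dijk et al. (2019) gives
$$y_{i+1}\le y_i-\eta_ie_i+2N\eta_i^2.\tag{4}$$
By Jensen's inequality and $\eta_i\le1$,
$$y_i\le\Gamma(e_i^h+e_i)\le\Gamma\eta_i^{h-1}(\eta_i+2e_i).$$
Therefore $y_{i+1}\le(1-\frac2{i+\Delta})y_i+(2N+1)\eta_i^2$. The sequence $u_i=(i+\Delta)\eta_i^2$ satisfies $u_{i+1}\ge(1-\frac1{i+\Delta})u_i$, so the first claim follows by induction.

Summing (4) gives $\eta_{2n}\sum_{i=n+1}^{2n}e_i=O(n\eta_n^2)$. Convexity of $a$ and $b$ gives the claims for $\bar w$. ∎

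**Proof of Lemma 2.** Any $d+1$ of the subfamilies omit at most $(d+1)(q-1)$ points in total, so they share a point. By Helly's theorem, the intersection of all the hulls is nonempty.

If fewer than $q$ points have $\varphi>u$, then one of the hulls lies in $\{\varphi\le u\}$, and so does $z$. Independence and Markov's inequality give the tail bound with $C=\binom{(d+1)q}{q}$. Integrating it gives the moment bound. ∎

## B. Convexity and Smoothness

We prove Lemma 3. We use the standard fact that a finite convex function which is constant on a line is invariant under translations along that line.

**The minimizers.** Suppose the closed convex set $\mathcal W^*$ is not affine. Choose a relative interior point $w_1$ and a relative boundary point $w_2$, and put $v=w_2-w_1$. A supporting hyperplane at $w_2$ within the affine hull gives $b(w_2+sv)\ge s^2/C$ for $s>0$.

The function $s\mapsto F(w_2+sv)$ vanishes on $[-1,0]$, so it is $O(|s|^\beta)$. Curvature then gives $b(w_2+sv)=O(|s|^{\beta h})=o(s^2)$, a contradiction. Thus $\mathcal W^*$ is a subspace, and $F$ is invariant along it.

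**The blocks.** For even $j\le m$ define
$$V_j=\{v:F(sv)=O(s^j)\text{ as }s\to0\},\qquad V_{m+2}=\mathcal W^*.$$
These sets are nested, and $V_2=\mathbb R^d$. They are subspaces because $0\le F(s(v+v'))\le\frac12F(2sv)+\frac12F(2sv')$. Let $U_j$ be the orthogonal complement of $V_{j+2}$ in $V_j$. We claim that
$$F(sv)=o(s^j)\quad\Longrightarrow\quad v\in V_{j+2}.\tag{5}$$
A nonnegative function cannot have an odd leading Taylor term, so the hypothesis gives $F(sv)=O(|s|^{\min\{\beta,j+2\}})$. This proves (5) for $j<m$. For $j=m$ the exponent exceeds $2/h$, so $b(sv)=o(s^2)$ and $v\in\mathcal W^*$.

**Part (a).** Take an orthonormal basis $(e_l)$ adapted to the decomposition. Convexity gives $F(x)\le d^{-1}\sum_lF(d\,x_le_l)$. Hence $F_\epsilon$ stays bounded on bounded sets as $\epsilon\to0$.

Write $F=S+R$, where $S$ is the Taylor polynomial of degree $m$ at zero. With $\theta=\min\{1,\beta-m\}$,
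$$\|D^iR(x)\|\le C\|x\|^{m+\theta-i}\qquad(0\le i\le m).$$
Since $\|\Lambda_\epsilon\|\le\epsilon^{1/m}$, the function $\epsilon^{-1}R\circ\Lambda_\epsilon$ and its derivatives up to order $m$ are $O(\epsilon^{\theta/m})$ on bounded sets.

Give each coordinate of $U_j$ weight $1/j$. Coordinates of $\mathcal W^*$ do not occur in $S$. Grouping monomials by total weight gives
$$\epsilon^{-1}S\circ\Lambda_\epsilon=\sum_\omega\epsilon^{\omega-1}S_\omega,$$
where each $\omega$ is a multiple of $1/m!$. Boundedness forces $S_\omega=0$ for $\omega<1$. This proves (a) with $Q=S_1$ and $c_0=\min\{1/m!,\theta/m\}$. As a limit of the $F_\epsilon$, the polynomial $Q$ is convex, nonnegative and invariant along $\mathcal W^*$.

**Part (b).** On $U_j$, the polynomial $Q$ is homogeneous of degree $j$, and $Q(u)=\lim_{s\to0}F(su)/s^j$. By (5), this is positive for $u\ne0$.

For $u\in U_j$ and $y\in V_{j+2}$, expand by degree in $u$:
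$$Q(u+y)=Q(u)+B(u,y)+(\text{terms of degree at most }j-2\text{ in }u).$$
Here $B$ has degree $j-1$ in $u$ and weight $1/j$ in $y$. Every coordinate of $y$ that occurs has weight below $1/j$. Thus $B(u,\cdot)$ has no constant or linear term. On the other hand,
$$B(u,y)=\lim_{s\to+\infty}s^{1-j}\big(Q(su+y)-Q(su)\big)$$
is convex in $y$. So is $B(-u,y)=-B(u,y)$. Hence $B(u,\cdot)$ is affine, and therefore zero. Differentiating the expansion $j-1$ times in $u$ gives (1).

**Part (c).** Suppose $Q(x)=0$ for some $x\notin\mathcal W^*$. Choose $j$ with $x\in V_j$ and $u=P_jx\ne0$. By convexity, $Q$ vanishes on the segment $[0,x]$. Being a polynomial, it vanishes on the whole line, so it is invariant along $x$. Then
$$D^{j-1}Q(x)[u,\dots,u]=D^{j-1}Q(0)[u,\dots,u].$$
By (b), the left side is positive and the right side is zero, a contradiction.

So $Q$ is positive on the compact set $\{x\perp\mathcal W^*:\phi(x)=1\}$. Since $\phi(\Lambda_\epsilon x)=\epsilon\phi(x)$, part (a) gives (c) on $\{\phi\le\epsilon_0\}$ for some $\epsilon_0>0$. By convexity, $F\ge\epsilon_0/C$ outside this set. ∎

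## C. Proof of the Convergence Rate

### C.1. Estimating derivatives

**Proof of Lemma 4.** By invariance along $\mathcal W^*$, the smoothness bounds for $F$ are uniform in a tube around $\mathcal W^*$. For large $t$, this tube contains the ball of radius $r$ around $z$.

At each node $x$ we have $\mathbb E\|\nabla f(x;\xi)\|^2\le2N+2L^2b(x)\le C$. Each batch mean therefore has mean squared error $O(1/t)$. Let $\zeta$ be the largest error among the centers at the nodes. Lemma 2 gives $\mathbb E[(\sqrt t\,\zeta)^q\mid z]\le C$.

Let $G_0$ be the Taylor polynomial of $\nabla F$ at $z$, of degree $k-1$. On the ball, $\|D^{j-1}(\nabla F-G_0)\|\le Cr^{\beta-j}$ for $j\le m$. Since $r^{\beta-1}=t^{-1/2}$, the polynomial $u\mapsto(G-G_0)(z+ru)$ is bounded by $(C+\sqrt t\,\zeta)r^{\beta-1}$ on $\mathcal N$. Its coefficients obey the same bound up to a constant, because interpolation on $\mathcal N$ is a fixed invertible linear map. Differentiating gives (2) with $\rho=C(1+\sqrt t\,\zeta)$. ∎

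### C.2. One sweep

**Proof of Lemma 5.** After a translation along $\mathcal W^*$, the starting point is orthogonal to $\mathcal W^*$. Put
$$|v|=\|\Lambda_\epsilon^{-1}v\|,\qquad\delta_j=\epsilon^{c/j}.$$
The numbers $\delta_j$ increase with $j$ and are bounded by a negative power of $t$. Let $R_j$ be the projector onto $V_j$, and define
$$T_jv=D^jQ(0)[P_j\,\cdot,\dots,P_j\,\cdot,P_jv].$$
By Lemma 3(b), $T_j$ is injective on $U_j$. It vanishes on $U_j^\perp$.

Write $E$ for the range of $\Pi$. We show by induction that, before stage $j$,
$$\dim E=\dim V_j,\quad|x|\le C,\quad|P_ix|\le C\delta_i,\quad|P_iv|\le C\delta_i|v|\qquad(i<j,\ v\in E).\tag{6}$$
This holds for $j=2$. We will also show that stage $j$ moves $x$ by at most $C\epsilon^{1/j}=o(r)$, so (2) applies at every stage.

*The subspace.* For $v\in E$, (6) gives $|v-R_jv|\le C\delta_j|v|$. Hence
$$|v|\le2|R_jv|\le2\epsilon^{-1/j}\|v\|,\qquad\|v-R_jv\|\le\epsilon^{1/j}|v-R_jv|\le C\delta_j\|v\|.\tag{7}$$
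Since the dimensions agree, $\|\Pi-R_j\|\le C\delta_j$.

For $\|u\|\le1$ put $\tilde u=\epsilon^{1/j}\Lambda_\epsilon^{-1}\Pi u$. Its components satisfy:

- on $U_i$ with $i<j$, they are $O(\delta_j)$, by (6) and (7);
- on $U_j$, the component is $P_j\Pi u=P_ju+O(\delta_j)$;
- on $U_i$ with $i>j$, they are at most $\epsilon^{1/j-1/i}\le\epsilon^{1/m!}\le\delta_j$.

Thus $\tilde u=P_ju+O(\delta_j)$, apart from a component in $\mathcal W^*$ that affects neither $F_\epsilon$ nor $Q$.

*The tensors.* Let $\tilde x=\Lambda_\epsilon^{-1}x$ and $v\in E$. For unit vectors $u_l$, the chain rule gives
$$\begin{aligned}
D^{j-1}F(x)[\Pi u_1,\dots,\Pi u_{j-1}]&=\epsilon^{1/j}D^{j-1}F_\epsilon(\tilde x)[\tilde u_1,\dots,\tilde u_{j-1}],\\
D^jF(x)[\Pi u_1,\dots,\Pi u_{j-1},v]&=\epsilon^{1/j}D^jF_\epsilon(\tilde x)[\tilde u_1,\dots,\tilde u_{j-1},\Lambda_\epsilon^{-1}v].
\end{aligned}$$
On the right, replace $F_\epsilon$ by $Q$, then each $\tilde u_l$ by $P_ju_l$, and then $\tilde x$ and $\Lambda_\epsilon^{-1}v$ by their projections onto $V_j$. By Lemma 3(a) and (6), the errors in the two lines are $O(\delta_j\epsilon^{1/j})$ and $O(\delta_j\epsilon^{1/j}|v|)$. By (1) and its derivative along $V_j$, the resulting tensors are $T_jx$ and $T_jv$.

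The estimation errors are of the same order. Indeed, (3) gives $\rho r^{\beta-j+1}\le\delta_j\epsilon^{1/j}$, and $\|v\|\le\epsilon^{1/m}|v|\le r|v|$. We conclude that
$$\|g-T_jx\|\le C\delta_j\epsilon^{1/j},\qquad\|Tv-T_jv\|\le C\delta_j\epsilon^{1/j}|v|\quad(v\in E).\tag{8}$$

*The rank.* We have $T=T\Pi$ and $T_j=T_jR_j$. So (7), (8) and the bound on $\Pi-R_j$ give $\|T-T_j\|\le C\delta_j=o(1/\log t)$. The nonzero singular values of $T_j$ are fixed. Hence $\bar T$ has rank $\dim U_j$ for large $t$, and $\bar T^+=T_j^++o(1)$. Since $T_j^+T_j=P_j$ and $T_j=T_jP_j$,
$$\|\bar T^+\|\le C,\qquad\|P_jy\|\le2\|\bar T^+T_jy\|\quad(y\in\mathbb R^d).\tag{9}$$

*The update.* The step $s=\bar T^+g$ lies in $E$. By (6) and (8), $\|g\|\le C\epsilon^{1/j}$. Thus $\|s\|\le C\epsilon^{1/j}$, and $|s|\le C$ by (7). The bounds on $x$ in (6) therefore persist for $x-s$.

Since $\bar T^+T=\bar T^+\bar T$, we have $\bar T^+(g-Ts)=0$. By (8), $g-Ts=T_j(x-s)+O(\delta_j\epsilon^{1/j})$. Now (9) gives $|P_j(x-s)|\le C\delta_j$.

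A vector $v$ in the range of the new projector lies in $E$ and satisfies $\bar T^+Tv=0$. So (8) and (9) give $|P_jv|\le C\delta_j|v|$. The dimension drops by $\dim U_j$. This proves (6) for $j+2$.

After the last stage, $\|P_ix\|^i\le C\delta_i^{\,i}\,\epsilon=C\epsilon^{1+c}$ for every block. ∎

### C.3. The expected error

**Proof of Theorem 1.** Lemma 1 covers $\beta\le2/h$, so let $\beta>2/h$. By concavity in $j$,
$$e:=\min_{j=2,4,\dots,m}j(\beta-j+1)=\min\{2\beta-2,\ m(\beta-m+1)\}.$$
Thus $r^e=t^{-\gamma_E}$ and $e>m$. Also $(2\beta-2)/(2-h)>2/h\ge m$. Choose $c\in(0,c_0]$, depending only on $h$ and $\beta$, such that
$$m+c<\frac{2\beta-2}{2-h},\qquad(m+c)(1+c)+mc\le e.\tag{10}$$

*The bad event.* Let $\mathcal G$ be the event that $\phi(z)\le r^{m+c}$ and $\rho\le r^{-c}$. Lemmas 1, 2, 3(c) and 4 give
$$\Pr(\mathcal G^c)\le C\big(t^{-1/(2-h)}r^{-m-c}\big)^q+Cr^{cq}.$$
By (10), this is $O(t^{-2})$ when $q$ is large in terms of $h$ and $\beta$.

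The last step of Algorithm 1 ensures $b(\hat w_t)\le2b(z)+2$, and $\mathbb E[b(z)^2]\le C$ by Lemmas 1 and 2. By Cauchy–Schwarz and $a\le Lb/2$, the event $\mathcal G^c$ contributes $O(1/t)$ to both expected errors. This suffices because $\gamma_Y,\gamma_E\le1$.

*Objective error.* Work on $\mathcal G$ and put $\epsilon_*=\max_j(\rho r^{\beta-j+1})^j$, the maximum being over even $j\le m$. Then
$$1/t\le\epsilon_*\le\rho^mr^e\le r^{(m+c)(1+c)}.$$
Let $x_l$ be the point after $l$ sweeps, and put $\epsilon_l=\max\{\phi(x_l),\epsilon_*^{1/(1+c)}\}$. We have $\epsilon_0\le r^{m+c}$. Inductively, Lemma 5 applies with $\epsilon=\epsilon_l$ and gives
$$\phi(x_{l+1})\le C\epsilon_l^{1+c}\le\epsilon_l^{1+c/2}.$$
Its hypothesis $\|x_l-z\|\le r/2$ holds because all sweeps together move the point by $O(r^{1+c/m}\log t)=o(r)$. In particular, the algorithm accepts the corrected point.

Since $\epsilon_*\ge1/t$, the sequence $\epsilon_l$ reaches $\epsilon_*^{1/(1+c)}$ after a bounded number of sweeps and stays there. Therefore
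$$a(\hat w_t)\le C\phi(\hat w_t)\le C\epsilon_*\le C\rho^mt^{-\gamma_E}.$$
Taking expectations and using Lemma 4 proves the bound on $a$.

*Distance for $\beta\le m+1$.* Here $e=m(\beta-m+1)$, so $b(\hat w_t)\le C\phi(\hat w_t)^{2/m}\le C\rho^2t^{-\gamma_Y}$.

*Distance for $\beta>m+1$.* Put $\nu=\rho r^{\beta-m+1}$. Repeat the last $l_0$ sweeps from the same starting point, but with the true derivatives of $F$. By Lemma 5 with $\rho=0$, a sufficiently large constant $l_0$ gives an end point $x'$ with $\phi(x')\le r^{m\beta}$. Thus $b(x')\le Cr^{2\beta}$.

We claim that the points and projectors entering each stage of the two runs differ by at most $C\nu$. Primes denote the exact run. The derivatives of $F$ up to order $m$ are Lipschitz, because $\beta>m+1$. By C.2, both $T$ and $T'$ are close to $T_j$ and are truncated to its rank. Near $T_j$, this truncation and its pseudoinverse are smooth functions of the matrix, hence Lipschitz.

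At a stage $j<m$, (2) and the induction hypothesis give $\|g-g'\|+\|T-T'\|\le C\nu$, so the claim persists. At stage $m$ they give $\|g-g'\|\le C\nu$ and $\|T-T'\|\le C\nu/r$. By C.2, $\|g'\|\le Cr$. The two steps therefore differ by at most
$$C\|g-g'\|+C\|T-T'\|\,\|g'\|\le C\nu.$$
The projector produced at stage $m$ is discarded, so the claim follows.

There are boundedly many stages in this comparison. Hence $\|\hat w_t-x'\|\le C\nu$ and $b(\hat w_t)\le C\rho^2t^{-\gamma_Y}$. Taking expectations finishes both cases. ∎

## D. Lower Bound

**Proof of Theorem 2.** Let $\alpha\ge p\ge2$, where either $\alpha=p$ or $p$ is an even integer. Put $\gamma=(\alpha-p+1)/(\alpha-1)$. We construct $F\in C^\alpha$ of curvature $2/p$ such that
$$\limsup_t t^\gamma\,\mathbb E\,b(\hat w_t)>0,\qquad\limsup_t t^{p\gamma/2}\,\mathbb E\,a(\hat w_t)>0.\tag{11}$$
For $\beta\le2/h$, take $\alpha=p=2/h$. For $\beta>2/h$, take $\alpha=\beta$, once with $p=m$ and once with $p=2$. These choices give all entries of the table, because curvature $2/p\ge h$ implies curvature $h$.

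*The family.* Choose integers $t_i$ such that $r_i=t_i^{-1/(2\alpha-2)}$ satisfies $r_1\le1/2$ and $r_{i+1}\le r_i/8$. For a small constant $\kappa\le1/16$ and signs $\sigma_i\in\{\pm1\}$, put
$$d_i=\kappa r_i^{\alpha-p+1},\qquad\theta_i=\sum_{l<i}\sigma_ld_l,\qquad\theta=\lim_i\theta_i.$$
Then $|\theta-\theta_i|\le\sum_{l\ge i}d_l\le2d_i\le r_i/8$.

Fix a smooth $\chi:\mathbb R\to[0,1]$ equal to $1$ on $[-1/2,1/2]$ and to $0$ outside $[-1,1]$. Set $\chi_i(w)=\chi((w-\theta_i)/r_i)$ and
$$\Phi(w)=w-\sum_i\sigma_id_i\chi_i(w)=w-\theta+\varphi(w),\qquad\varphi=\sum_i\sigma_id_i(1-\chi_i).$$
The function $\chi_i$ equals $1$ for $|w-\theta|\le3r_i/8$ and $0$ for $|w-\theta|\ge9r_i/8$. These transition regions are disjoint. Hence, for $w\ne\theta$ and every $l\ge0$,
$$|\varphi^{(l)}(w)|\le C_l\,\kappa\,|w-\theta|^{\alpha-p+1-l}.\tag{12}$$
Also $|\varphi'|\le\kappa\|\chi'\|_\infty\le1/2$ for small $\kappa$. So $\Phi(\theta)=0$, and all slopes of $\Phi$ lie in $[1/2,3/2]$.

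Fix an odd, increasing, Lipschitz function $\psi$ that is smooth away from zero, equals $u^{p-1}$ on $[0,1]$, and is affine with positive slope for large $u$. Define
$$F(w)=\int_\theta^w\psi(\Phi(v))\,dv,\qquad f(w;\xi)=F(w)+\xi w,$$
with $\xi$ standard normal. Assumptions 1 and 2 hold, and $F(w)\ge\min\{|w-\theta|^p,|w-\theta|^2\}/C$. Thus $F$ has curvature $2/p$. The constants $L,N,\Gamma$ can be chosen independently of the signs, so the method may know them.

*Smoothness.* Write $F'(w)=\psi(w-\theta)+H(w)$, where
$$H(w)=\varphi(w)\int_0^1\psi'\big(w-\theta+u\varphi(w)\big)\,du.$$
Near $\theta$, (12) and the chain rule give $|H^{(l)}(w)|\le C_l|w-\theta|^{\alpha-1-l}$. The derivatives of order below $\alpha-1$ therefore extend continuously by zero at $\theta$. Integrating the bound on the next derivative gives the Hölder condition of Definition 2.

The term $\psi(w-\theta)$ obeys the same bounds if $\alpha=p$, and is locally a polynomial if $p$ is even. Thus $F\in C^\alpha$.

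*Testing one sign.* Flip $\sigma_i$. The minimizer moves by $2d_i$. The function $\Phi$ changes only on $|w-\theta_i|\le r_i$, and by at most $4d_i$. Both versions have absolute value at most $2r_i$ there. So $F'$ changes everywhere by at most
$$Cr_i^{p-2}d_i=C\kappa\,t_i^{-1/2},$$
where $C$ depends only on $p$.

By the chain rule for relative entropy, the two transcripts of $t_i$ adaptive queries have divergence at most $C^2\kappa^2/2$. For small $\kappa$, Pinsker's inequality bounds their total variation distance by $1/2$. The open intervals of radius $d_i$ around the two minimizers are disjoint. Hence the two values of
$$\pi_i(\sigma)=\Pr\nolimits_\sigma\big(|\hat w_{t_i}-\theta|\ge d_i\big)$$
sum to at least $1/2$.

With independent uniform signs, $\mathbb E_\sigma\pi_i\ge1/4$ for every $i$. Since $\pi_i\le1$, the reverse Fatou lemma gives one sign sequence with $\limsup_i\pi_i(\sigma)\ge1/4$. For this fixed problem,
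$$\mathbb E\,b(\hat w_{t_i})\ge\pi_id_i^2,\qquad\mathbb E\,a(\hat w_{t_i})\ge\pi_id_i^p/C.$$
As $d_i=\kappa t_i^{-\gamma/2}$, this proves (11). ∎

## E. Subanalytic Objective Functions

We use two facts from van den Dries (1986). Globally subanalytic sets are closed under products, Boolean operations and projections. A bounded globally subanalytic function on $(0,1]$ is, near zero, a convergent power series in $\lambda^{1/D}$ for some positive integer $D$.

**Proof of Theorem 3.** For $0<\lambda\le1$, let $w(\lambda)$ minimize $F(w)+\frac\lambda2\|w\|^2$. Then $\|w(\lambda)\|\le\|w_*\|$ for any minimizer $w_*$ of $F$. The restriction of $F$ to a closed ball is globally subanalytic, so the same is true of $\lambda\mapsto w(\lambda)$. Hence, for small $\lambda$ and some constant $B\ge1$,
$$w(\lambda)=\sum_{i\ge0}v_i\lambda^{i/D},\qquad\|v_i\|\le B^{i+1}.$$
Since $\nabla F(w(\lambda))=-\lambda w(\lambda)\to0$, we have $v_0\in\mathcal W^*$.

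The regularized problem has curvature $1$ with $\Gamma=1/\lambda$. Its components are $(L+1)$-smooth, and its noise at the optimum is bounded uniformly in $\lambda$. Apply Lemma 1 with $w_0=0$ and $\Delta=8(L+1)/\lambda$. After $n$ steps, SGD estimates $w(\lambda)$ with mean squared error at most $C/(\lambda^2n)$, where $C$ is independent of $\lambda$.

For large $t$ set $K=\lfloor\log\log\log t\rfloor$, $M=K\cdot K!$ and $\lambda=t^{-1/(2K)}$. Define weights by
$$A(x)=\sum_{l=0}^MA_lx^l=\prod_{i=1}^M\frac{x-2^{-i/K!}}{1-2^{-i/K!}}.$$
For $l=0,\dots,M$, run $n=\lfloor t/(M+1)\rfloor$ steps with regularization $2^{-l}\lambda$, ending at $z_l$. Return $\hat w_t=\sum_lA_lz_l$.

We have $\sum_l|A_l|\le(4K!)^M=t^{o(1)}$. Also $2^M/\lambda=t^{o(1)}$ and $\lambda\to0$. By Minkowski's inequality, the root mean squared distance from $\hat w_t$ to $\sum_lA_lw(2^{-l}\lambda)$ is at most $t^{-1/2+o(1)}$.

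Once $K\ge D$, we have $A(1)=1$ and $A(2^{-i/D})=0$ for $1\le i\le KD$. Once also $B\lambda^{1/D}\le1/2$, it follows that
$$\Big\|\sum_lA_lw(2^{-l}\lambda)-v_0\Big\|\le\sum_l|A_l|\sum_{i>KD}B^{i+1}\lambda^{i/D}\le\sum_l|A_l|\,B^{KD+1}\lambda^K=t^{-1/2+o(1)}.$$
Therefore $\mathbb E\|\hat w_t-v_0\|^2\le t^{-1+o(1)}$. This bounds $\mathbb E\,b(\hat w_t)$, and $a\le Lb/2$ bounds $\mathbb E\,a(\hat w_t)$. ∎

## F. Related Works

Ramdas and Singh (2013) and Juditsky and Nesterov (2014) obtain the exponent $1/(2-h)$ under growth and uniform convexity conditions. The $1/t$ theory of Polyak and Juditsky (1992) needs a nonsingular Hessian, and the instance-optimal bounds of Jiang and Pananjady (2026) concern strongly convex objectives. Hinder and Jiang (2026) also study rates on fixed problems and obtain $o(t^{-1/2})$ for general stochastic convex optimization.

Zhu et al. (2016) define a local minimax benchmark and show that beating it at one objective has a cost at a nearby objective depending on $t$. Our method is superefficient in this sense. A similar gap between pointwise and uniform rates is known for finite mixtures (Heinrich & Kahn, 2018).

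The closest optimization result we know is that of Davis et al. (2024). They use higher smoothness to obtain nearly linear local convergence under fourth-order growth, with exact gradients. Theorem 1 allows noise and every growth order, and Theorem 2 identifies how much smoothness is needed.

Several of our tools come from earlier work. Lemma 3 adapts Schulz (1991). Replacing a multiple zero by a simple zero of derived equations is the idea of deflation (Leykin et al., 2006). Higher-order finite differences were used in stochastic approximation by Fabian (1967). Lemma 2 combines the centerpoint theorem (Rado, 1946) with median-of-means amplification (Nemirovsky & Yudin, 1983). The lower bound applies Le Cam's two-point method at infinitely many scales. Bach (2021) applies Richardson extrapolation to regularization parameters, which Theorem 3 does with fractional exponents.
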